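# The Cost of Inaccurate Search in the Computation of Many-player Noncooperative Equilibria

Claude

*Autonomous unpublished manuscript*

*When a sweep of $n$ nonexpansive best responses is a contraction, the worst-case gradient work per sweep grows as $n^2$ under general dependence and as $n\log n$ under circular dependence, provided the dimensions are unrestricted.*

**Key Words**—Game theory; noncooperative equilibria; distributed algorithms; inaccurate search; oracle complexity; lower bounds.

**Abstract**—The number of gradient evaluations needed to compute a Nash equilibrium is determined, up to absolute constants, under the many-player contraction condition of Li and Başar. There are $n\ge3$ players with Euclidean strategy spaces of unrestricted dimension. Each cost is strongly convex in the player's own decision, with condition number at most $\kappa$, where $\kappa\ge4$. One sweep of sequential best responses is a Euclidean contraction with modulus $\alpha\in[1/2,1)$, so about $m=\log(1/\varepsilon)/\log(1/\alpha)$ exact sweeps give relative accuracy $\varepsilon\le1/2$. If the responses are $\ell$-Lipschitz, $\ell\ge1$, the complexity is $\Theta(m\sqrt\kappa\,n^2\log(1+\ell^2))$. If they are nonexpansive and circularly dependent, it is $\Theta(m\sqrt\kappa\,n\log n)$. The lower bounds are obtained from quadratic games and hold for all randomized, centralized algorithms. They are attained by a deterministic distributed algorithm.

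## 1. INTRODUCTION

Sequential best response iteration lets the players of a game reach an equilibrium without knowing one another's costs. Li and Başar (1987) proved its convergence when one complete sweep of responses is a contraction, a condition which does not require the individual responses to contract. For two players, they also showed that convergence survives inaccurate minimizations whose errors tend to zero. This leaves open how much search is needed, and how that amount depends on the number of players.

Earlier work bearing on this question is of three kinds. First, upper bounds are known for inexact best responses and local gradient steps when the simultaneous response map contracts, or the coupling is weak (Lei *et al.*, 2020; Zindari *et al.*, 2025). Second, lower bounds are known for smooth saddle-point problems (Ibrahim *et al.*, 2020; Zhang *et al.*, 2022), and the communication and gradient costs of distributed monotone problems are studied by Luo *et al.* (2026). Third, optimal fixed-point iterations are known when the map is evaluated exactly (Park and Ryu, 2022; Yoon and Grimmer, 2026). To our knowledge, the gradient complexity under contraction of the sweep alone has not been determined.

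A sweep consists of $n$ minimizations, and a fixed reduction of the error in one of them costs $O(\sqrt\kappa)$ gradients. One might therefore hope that good starting points would bring the cost of a sweep down to $O(n\sqrt\kappa)$. It is shown here that no algorithm achieves this in all dimensions, even if every response is nonexpansive. A further factor $n$ is necessary for the general scheme of Li and Başar, and a further factor $\log n$ for its circular special case. These factors multiply the number of sweeps, so they cannot be treated as start-up costs. For $\kappa\ge4$ and $\alpha\ge1/2$ both bounds are sharp up to absolute constants. In particular, the factor $\log(1/(1-\alpha))$ produced by the usual error analysis can be removed, whereas $\log n$ cannot.

Several known devices are used. The building block of the hard games is the tridiagonal quadratic of Nesterov (2004). Li *et al.* (2021) and Zhang *et al.* (2021) insert such blocks between the links of a longer chain; here they are arranged in trees, so that the squared equilibrium coordinates describe a random path. The passage to randomized algorithms adapts the block Krylov reduction of Chewi *et al.* (2023). The algorithm is an error-tolerant form of the gluing construction of Yoon and Grimmer (2026).

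Section 2 defines the two classes of games and the model of computation. Sections 3 and 4 prove the lower bounds for general and circular dependence, respectively. Section 5 gives the matching algorithm, and Section 6 states what remains open.

## 2. PROBLEM FORMULATION

Let $n\ge3$, $\kappa>1$, $0<\alpha<1$ and $\ell\ge1$. Player $i$ chooses $u^i$ in a finite-dimensional Euclidean space $U^i$. Products carry the Euclidean norm $\|\cdot\|$. The cost $J^i(u^1,\dots,u^n)$ is twice continuously differentiable, with

$$I\preceq\nabla^2_{u^iu^i}J^i\preceq\kappa I .$$

Hence player $i$ has a unique best response $L_i$ to the decisions of the others. A sweep maps a *state* $x\in X$ to a profile $\mathbf T(x)=(T_1(x),\dots,T_n(x))$, whose $X$-component is denoted by $T(x)$. The following two cases are those of Section 6 of Li and Başar (1987).

*Definition 2.1 (general dependence).* Let $X=U^2\times\dots\times U^n$ and

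$$T_i(x)=L_i\big(T_1(x),\dots,T_{i-1}(x),x^{i+1},\dots,x^n\big).$$

The class $\mathcal G$ consists of the games in which every $L_i$ is $\ell$-Lipschitz and $T$ is $\alpha$-Lipschitz. Profiles are measured by $|u|=\max\{\|u^1\|/\ell,\ \|(u^2,\dots,u^n)\|\}$. □

*Definition 2.2 (circular dependence).* Let $J^i$ depend only on $(u^{i-1},u^i)$, where $u^0=u^n$. Put $X=U^n$ and $T_i=L_i\circ\dots\circ L_1$. The class $\mathcal C$ consists of the games in which every $L_i$ is nonexpansive and $T=T_n$ is $\alpha$-Lipschitz. Here $\ell=1$ and $|u|=\max_i\|u^i\|$. □

In both cases

$$|\mathbf T(x)-\mathbf T(x')|\le\|x-x'\|,\tag{2.1}$$

and the unique Nash equilibrium is $u_*=\mathbf T(x_*)$, where $x_*$ is the fixed point of $T$. The scale is fixed by also requiring $|u_*|\le1$ in both classes.

*Definition 2.3.* An *evaluation* specifies a player $i$ and a profile $u$, and returns $J^i(u)$ and the full gradient $\nabla J^i(u)$. An algorithm knows the parameters and the dimensions, and chooses its evaluations adaptively, possibly at random. The complexity $N_\varepsilon$ of a class is the least $N$ for which some algorithm, on every game of the class, makes at most $N$ evaluations and returns $\hat u$ with $|\hat u-u_*|\le\varepsilon$ with probability at least $1/2$. □

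Logarithms are natural, and the following notation is used throughout:

$$m=\frac{\log(1/\varepsilon)}{\log(1/\alpha)},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\theta=q^2,\qquad\lambda=\log\frac1\theta .$$

Since $\lambda=4\operatorname{artanh}(1/\sqrt\kappa)$, one has $4/\sqrt\kappa\le\lambda\le5/\sqrt\kappa$ for $\kappa\ge4$.

## 3. A LOWER BOUND FOR GENERAL DEPENDENCE

**Theorem 1.** For $0<\varepsilon\le1/2$,

$$N_\varepsilon(\mathcal G)\ \ge\ \frac{(n-1)(n-2)}{8}\cdot\frac{\log(1+\ell^2)}{\lambda}\cdot m .$$

The bound holds already for the quadratic games in $\mathcal G$. □

*Remark 3.1.* Suppose instead that the *simultaneous* response map is a Euclidean $\alpha$-contraction. If each player reduces the distance from the current decision to the response by a factor $\delta$, the error contracts by $\alpha+\delta(1+\alpha)$. For fixed $\alpha$, a total of $O(n\sqrt\kappa\log(1/\varepsilon))$ evaluations then suffices. Assuming only contraction of the sweep thus costs a factor of order $n$, even for $\ell=1$. The reason is that this assumption controls the later players only at decisions which exact earlier players would produce. □

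*Remark 3.2.* The bound does not come from large cross derivatives. In the games below, the full Hessian of every cost has norm at most $\max\{2\kappa,1+\ell^2\}$. □

Two lemmas are needed, and both are used again in Section 4.

*Definition 3.1.* A quadratic game is *addressed* if each coordinate $a$ of the profile carries a finite word $\pi(a)$ over $\{1,\dots,n\}$, with the following properties.

(i) If $\partial^2J^i/\partial u_a\partial u_{a'}\ne0$, then $\pi(a)=\pi(a')$, or one of these words is the other followed by the letter $i$.

(ii) If $(\partial J^i/\partial u_a)(0)\ne0$, then $\pi(a)$ is empty or is the single letter $i$.

A word $\sigma$ *reaches* $a$ if $\pi(a)$ is a subsequence of $\sigma$, not necessarily a consecutive one. The *hidden mass* $h(\sigma)$ is the sum of $(x_*)_a^2$ over the state coordinates not reached by $\sigma$. □

Let $E_\sigma$ be the span of all profile coordinates reached by $\sigma$. Properties (i) and (ii) give

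$$\nabla J^i(E_\sigma)\subset E_{\sigma i}.\tag{3.1}$$

**Lemma 1.** Suppose that $\mathcal G$ or $\mathcal C$ contains an addressed game with $h(\sigma)>\varepsilon^2$ for every word $\sigma$ of length $N$. Then $N_\varepsilon>N$ for the quadratic games of that class.

*Proof.* Let $Z=\mathbb R^A$ be the profile space. Dropping constants, write $J^i(u)=\frac12\langle u,P_iu\rangle-\langle\beta_i,u\rangle$. Fix a unit vector $\omega\in\mathbb R^M$, and on $Z\otimes\mathbb R^M$ define

$$\hat J^i(u)=\tfrac12\langle u,(P_i\otimes I)u\rangle-\langle\beta_i\otimes\omega,u\rangle .$$

The linear parts of the responses and of the sweep are tensored with the identity, and the equilibrium becomes $u_*\otimes\omega$. The new game is therefore in the same class. So is the game with costs $\hat J^i(Q^{\mathsf T}u)$, where $Q=\operatorname{diag}(Q_1,\dots,Q_n)$ and the $Q_i$ are independent, uniformly distributed orthogonal maps of the players' spaces.

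Run an algorithm on this random game with its seed fixed. We may assume that it makes exactly $N$ evaluations. Let $\sigma_t$ list the players named in the first $t$ of them. We construct increasing subspaces $W_t\subset\mathbb R^M$, with $W_0=0$ and $\dim W_t\le t|A|$, and put

$$V_t=Z\otimes W_t+E_{\sigma_t}\otimes\omega .$$

This is a direct sum of subspaces $V_t^i$, one for each player. Call the subspaces constructed so far, together with $Q|_{V_t}$, the record at time $t$. Two properties will be maintained:

(a) the record determines the first $t$ answers;

(b) given the record, the restrictions of the $Q_i$ to $(V_t^i)^\perp$ are independent uniform isometries onto $(Q_iV_t^i)^\perp$.

Both hold at $t=0$. By (a), the record determines the next query $u$ and the word $\sigma_{t+1}$. Choose unit vectors $y^i\perp Q_iV_t^i$ with $u^i\in Q_iV_t^i+\mathbb Ry^i$. Write $Q^{\mathsf T}y=\sum_ae_a\otimes\xi_a$, and let $W_{t+1}=W_t+\operatorname{span}\{\xi_a\}$. Then

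$$Q^{\mathsf T}u\in Z\otimes W_{t+1}+E_{\sigma_t}\otimes\omega.\tag{3.2}$$

By (3.1), this point and the requested gradient of $\hat J^i$ at it both lie in $V_{t+1}$, which gives (a). A uniform isometry, conditioned on some of its images or preimages, remains uniform on the orthogonal complement. Conditioning first on $Q^{\mathsf T}y$ and then on $Q|_{V_{t+1}}$ therefore gives (b). Treat the output as one more query, so that it satisfies (3.2) with $t=N$.

By (b), the vectors $Q_i^{\mathsf T}y^i$ are conditionally independent and uniform on the unit spheres of $(V_t^i)^\perp$. Up to scalar factors, the $\xi_a$ are thus independent standard Gaussian vectors $g_a$, each in $W_t^\perp$ or in $(W_t+\mathbb R\omega)^\perp$. These spaces have bounded codimension. As $M\to\infty$, the Gram matrix of the $g_a/\sqrt M$ tends to the identity, and $\langle g_a,\omega\rangle/\sqrt M\to0$. Both limits hold in probability, uniformly in the record and the algorithm. Hence the projection of $\omega$ on $W_{t+1}\ominus W_t$ tends to zero, and $\operatorname{dist}(\omega,W_{N+1})\to1$ in probability.

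If $\sigma_N$ does not reach $a$, the $a$-component of $Q^{\mathsf T}\hat u$ lies in $W_{N+1}$. The squared error of the output is therefore at least

$$h(\sigma_N)\operatorname{dist}(\omega,W_{N+1})^2 .$$

There are finitely many words of length $N$, so the probability of success tends to zero. Averaging over the seed, for large $M$ there is a fixed $Q$ on which that probability is below $1/2$. □

**Lemma 2.** For every $K\ge1$ there are a symmetric tridiagonal $K\times K$ matrix $H$ and a unit vector $w$ such that $I\preceq H\preceq\kappa I$, $Hw\in\mathbb Re_1$, and

$$w_k^2=(1-\theta)\theta^{k-1}\quad(k<K),\qquad w_K^2=\theta^{K-1}.$$

*Proof.* Let $S$ be the shift $e_k\mapsto e_{k+1}$ on square-summable sequences. Put

$$\hat H=\frac{(I-qS)^*(I-qS)}{(1-q)^2},\qquad\hat w=\sqrt{1-\theta}\sum_{k\ge1}q^{k-1}e_k .$$

Then $\hat H$ is tridiagonal and $I\preceq\hat H\preceq\kappa I$. Since $(I-qS)\hat w\in\mathbb Re_1$ and $S^*e_1=0$, also $\hat H\hat w\in\mathbb Re_1$. The vectors $e_1,\dots,e_{K-1},S^{K-1}\hat w$ are orthonormal, and their span contains $\hat w$, with last coordinate $q^{K-1}$. Take for $H$ the compression of $\hat H$ to this basis, and for $w$ the coordinates of $\hat w$. □

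Let $v$ be a constant or a scalar coordinate of another player. A *slow copy of $v$ by player $i$, with gain $c$,* is a block $y\in\mathbb R^K$ of coordinates of player $i$, together with the term

$$\tfrac12\langle y-cvw,\ H(y-cvw)\rangle$$

in $J^i$. The best response is $y=cvw$. By Lemma 2, the term couples only neighbours in the list $v,y_1,\dots,y_K$. It conforms to Definition 3.1 when $y_k$ is given the address $\pi(v)i^k$, where a constant has the empty address.

*Proof of Theorem 1.* Fix $i\in\{2,\dots,n-1\}$ and put $r=n-i$. Let $K=K_i$ be the largest integer for which $\mu:=\theta^{K-1}(1+\ell^2)^r\ge1$. Then

$$K_i>(n-i)\log(1+\ell^2)/\lambda.\tag{3.3}$$

Put $\varphi_0=1$ and $\varphi_j=\ell(1+\ell^2)^{(j-1)/2}$ for $j\ge1$, so that $\sum_{k\le j}\varphi_k^2=(1+\ell^2)^j$.

A *cell of type $i$* consists of a coordinate $v$ of player 1, a slow copy $y\in\mathbb R^K$ of $v$ by player $i$ with gain $c$, and a coordinate $z_j$ of player $i+j$ for each $j=1,\dots,r$. Write $z_0=y_K$. The cost of player $i+j$ receives the term

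$$\tfrac12\Big(z_j-\ell(1+\ell^2)^{-(j-1)/2}\sum_{k<j}\varphi_kz_k\Big)^2.$$

The linear form subtracted from $z_j$ has norm $\ell$. Every $z_j$ is given the address of $y_K$.

Call $y_1,\dots,y_K,z_1,\dots,z_r$ the *outputs* of the cell, and call $z_0,\dots,z_r$ the *late* outputs. An exact sweep gives $z_j=\varphi_jz_0$. The output vector is then $vg$, for a fixed $g$ with $\|g\|^2=c^2(1-\theta^{K-1}+\mu)$. Choose $c\in(0,1]$ so that $\|g\|=1$. The late outputs carry the fraction

$$p=\frac{\mu}{1-\theta^{K-1}+\mu}\ge\frac12$$

of the squared norm of $g$.

Let $\bar K=\sum_iK_i$ and $\nu_i=K_i/\bar K$. For each $i$, build a tree of cells of type $i$ with $D$ generations. In the root cell, $v$ has the empty address, and $J^1$ receives the term $\frac12\big(v-\sqrt{\nu_i(1-\alpha^2)}\big)^2$. Each output $o$ of a cell outside the last generation feeds one new cell. The coordinate $v$ of that cell has address $\pi(o)$, and $J^1$ receives the term $\frac12(v-\alpha o)^2$. Together, the $n-2$ trees form an addressed game.

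This game belongs to $\mathcal G$. Each player's own Hessian is block diagonal, with blocks $1$ or $H$. Distinct terms of one cost involve disjoint coordinates, so every $L_i$ is $\ell$-Lipschitz. A sweep gives constant outputs in the root cells, and the outputs $\alpha og$ in the cell fed by $o$. Hence $T$ is $\alpha$-Lipschitz. Finally, $\|u_*^1\|^2=\|x_*\|^2=1-\alpha^{2D}$.

To estimate the hidden mass, consider the following experiment on the infinite trees. Choose tree $i$ with probability $\nu_i$ and start in its root. In the current cell, choose an output with probabilities given by the squared entries of $g$. With probability $\alpha^2$ continue to the cell that it feeds, and otherwise stop. The probability of stopping at a state coordinate $a$ of the game is exactly $(x_*)_a^2$. The probability of going beyond generation $D$ is $\alpha^{2D}$.

A late output is chosen at least once with probability at least $1/2$. After each such choice, another occurs with probability

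$$\frac{\alpha^2p}{1-\alpha^2(1-p)}\ge\frac{\alpha^2}{2-\alpha^2}\ge\alpha^4 .$$

Let $\sigma$ have length $N$ and contain the letter $i$ exactly $N_i$ times. Each late choice in tree $i$ appends $i^{K_i}$ to the address. After $\lfloor N_i/K_i\rfloor+1$ late choices, the address cannot be a subsequence of $\sigma$. By convexity,

$$h(\sigma)+\alpha^{2D}\ \ge\ \frac12\sum_i\nu_i\,\alpha^{4N_i/K_i}\ \ge\ \frac12\,\alpha^{4N/\bar K}.$$

If $N<m\bar K/4$, the right side exceeds $\varepsilon/2\ge\varepsilon^2$, and Lemma 1 applies for large $D$. Thus $N_\varepsilon(\mathcal G)\ge m\bar K/4$. Summing (3.3) over $i$ completes the proof. □

## 4. A LOWER BOUND FOR CIRCULAR DEPENDENCE

In the class $\mathcal C$ no response amplifies an error. The cost per player nevertheless grows with $n$.

**Theorem 2.** For $0<\varepsilon\le\alpha$,

$$N_\varepsilon(\mathcal C)\ \ge\ \frac m4\left\lfloor\frac{n\log n}{\lambda}\right\rfloor .$$

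The bound holds already for the quadratic games in $\mathcal C$. □

*Remark 4.1.* The proof reduces the computation to pushing an unseen token around a ring of unreliable links. The logarithm in a single lap is analogous to the logarithmic block length needed in a cascade of noisy channels (Niesen *et al.*, 2007). Here it has to be paid in every lap, whatever the order of the evaluations. □

*Proof of Theorem 2.* Let $B=\lfloor n\log n/\lambda\rfloor$, and suppose that $B\ge1$ and $N<mB/4$. Take $K=N+1$.

The game is a tree of slow copies. Player 1 makes a slow copy of the constant $\sqrt{1-\alpha^2}$ with gain 1. Player 2 makes a separate slow copy of each of the resulting $K$ coordinates. Player 3 does the same with the $K^2$ coordinates so obtained, and so on for $D$ laps of the ring. The gain is $\alpha$ whenever player 1 copies a coordinate of player $n$, and is 1 otherwise.

Then $L_1$ is $\alpha$-Lipschitz, the other responses are nonexpansive, and $\|u_*^i\|^2=1-\alpha^{2D}$ for every $i$. So this is an addressed game in $\mathcal C$. A state coordinate in lap $j$ is indexed by $(t_1,\dots,t_{jn})\in\{1,\dots,K\}^{jn}$. Its address and its squared equilibrium value are

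$$1^{t_1}2^{t_2}\cdots n^{t_n}1^{t_{n+1}}\cdots n^{t_{jn}}\qquad\text{and}\qquad(1-\alpha^2)\alpha^{2(j-1)}\prod_{k=1}^{jn}w_{t_k}^2.\tag{4.1}$$

Fix a word $\sigma$ of length $N$. Give a token to player 1 and read $\sigma$ from left to right. Whenever the letter names the holder, the token passes to the next player with probability $1-\theta$, independently of the past. Let $Y$ be the number of completed laps.

The numbers $t_k$ of attempts required at successive stops are independent, with $\Pr(t_k>t)=\theta^t$. The word in (4.1) is a subsequence of $\sigma$ exactly when $Y\ge j$. Truncating the $t_k$ at $K=N+1$ does not change this event, and gives them the law $(w_t^2)$. Consequently

$$h(\sigma)=\sum_{j=1}^D(1-\alpha^2)\alpha^{2(j-1)}\Pr(Y<j)\ \ge\ \mathbb E\,\alpha^{2Y}-\alpha^{2D}\ \ge\ \alpha^{2\mathbb EY}-\alpha^{2D}.\tag{4.2}$$

It remains to show that $\mathbb EY<m$.

Consider a segment of $\sigma$ with at most $B$ letters, in which $i$ occurs $B_i$ times. Condition on the motion before the segment. The numbers of further attempts required are again independent and geometric. For $n$ consecutive moves to occur inside the segment, the requirement at each player $i$ must be at most $B_i$. This has probability

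$$\prod_i(1-\theta^{B_i})\le\exp\Big(-\sum_i\theta^{B_i}\Big)\le\exp(-n\theta^{B/n})\le e^{-1}.$$

Successive groups of $n$ moves have independent requirements. Hence the token makes at least $jn$ moves in the segment with probability at most $e^{-j}$. Its expected number of moves there is at most $n\sum_{j\ge0}e^{-j}<2n$.

If $N\le B$, then $\mathbb EY\le\sum_{j\ge1}e^{-j}<1\le m$. If $N>B$, cut $\sigma$ into $\lceil N/B\rceil$ segments to obtain

$$\mathbb EY\le2\lceil N/B\rceil\le4N/B<m .$$

By (4.2), for large $D$ all words of length $N$ have $h(\sigma)>\alpha^{2m}=\varepsilon^2$. Lemma 1 completes the proof. □

## 5. AN INACCURATE SEARCH ALGORITHM ATTAINING THE BOUNDS

Put $b=n\log(1+\ell^2)$ for the class $\mathcal G$, and $b=\log n$ for the class $\mathcal C$. All implied constants below are absolute.

**Theorem 3.** Let $0<\varepsilon\le1/2$. For either class, a deterministic algorithm returns $\hat u$ with $|\hat u-u_*|\le\varepsilon$ after $O(\log(1/\varepsilon)/(1-\alpha))$ inaccurate sweeps and

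$$O\Big(\frac{n\,b\sqrt\kappa}{1-\alpha}\log\frac1\varepsilon\Big)$$

evaluations. Player $i$ uses only the partial gradient $\nabla_{u^i}J^i$. □

**Corollary 1.** For $n\ge3$, $\kappa\ge4$, $\ell\ge1$, $1/2\le\alpha<1$ and $0<\varepsilon\le1/2$,

$$N_\varepsilon(\mathcal G)=\Theta\big(m\sqrt\kappa\,n^2\log(1+\ell^2)\big),\qquad N_\varepsilon(\mathcal C)=\Theta\big(m\sqrt\kappa\,n\log n\big).$$

*Proof.* In this range $1/\lambda\ge\sqrt\kappa/5$, $\lambda\le2\log3<n\log n$, and $1-\alpha\le\log(1/\alpha)\le2(1-\alpha)$. Apply Theorems 1–3. □

The cost of one inaccurate sweep is considered first. An *$s$-estimate at $x$* is a profile $u$ with $|u-\mathbf T(x)|\le s$.

**Lemma 3.** Suppose an $s$-estimate at $x$ is given, $\|x'-x\|\le s$, and $0<\tau\le s$. Then one inaccurate sweep produces a $\tau$-estimate at $x'$ with $O\big(n\sqrt\kappa\,(b+\log(s/\tau))\big)$ evaluations.

*Proof.* Let $f$ be convex with $\kappa$-Lipschitz gradient and minimizer $z_*$. Nesterov's accelerated method gives $f(z_k)-f(z_*)\le2\kappa\|z_0-z_*\|^2/(k+1)^2$ after $k$ gradients (Beck and Teboulle, 2009, Theorem 4.4). If $f$ is 1-strongly convex, $\lfloor4\sqrt\kappa\rfloor$ gradients therefore halve the distance to $z_*$.

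Perform a sweep from $x'$ in which each player comes within $\eta$ of the exact response to the decisions actually received. Let $\delta_i$ be the resulting distance from $T_i(x')$.

In $\mathcal C$, one has $\delta_i\le\delta_{i-1}+\eta$ with $\delta_0=0$, so $\eta=\tau/n$ suffices. In $\mathcal G$, put $\Delta_i=(\delta_1^2+\dots+\delta_i^2)^{1/2}$. Then $\delta_i\le\ell\Delta_{i-1}+\eta$, and hence $\Delta_i\le(1+\ell^2)^{1/2}\Delta_{i-1}+\eta$. The choice $\eta=\tau n^{-1}(1+\ell^2)^{-n/2}$ gives $\Delta_n\le\tau$.

By (2.1), the given profile is a $2s$-estimate at $x'$. Its $i$th component is thus within $2\ell s+\ell\tau\le3\ell s$ of the response sought by player $i$. Starting there, $\lceil\log_2(3\ell s/\eta)\rceil$ halvings suffice. □

*Remark 5.1.* The error recursion in Theorem 3 of Li and Başar (1987) suggests taking $s/\tau$ of order $1/(1-\alpha)$ in every sweep. That would replace $b$ by $b+\log(1/(1-\alpha))$. The procedure below avoids the extra term by making accurate sweeps rare. Its doubling step and the multipliers in (5.2) are those of the gluing of two equal halves in Yoon and Grimmer (2026). The additions are the accuracy schedule and the last term of (5.1), which absorbs the errors. □

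For $a\in X$, let $G_a(x)=x-T(x)-a$. This map is monotone and 2-Lipschitz. A $\tau$-estimate at $x$ gives its value at $x$ within $\tau$; obtaining this value is called *measuring*. Put $\gamma_j=2^{j-4}$ and $c_j=8^{-j}$.

*Procedure $R_j(a,x)$.* On entry, an $s$-estimate at $x$ is available, where $s$ is known and $0<s\le\|G_a(x)\|$. It is stored until the call returns.

The procedure $R_0(a,x)$ measures $G_a(x)$ within $s/5$, obtaining $\tilde g$, and returns $x-\tilde g/8$. The procedure $R_{j+1}(a,x)$ is as follows.

(i) Compute $y_1=R_j(a,x)$. Put $d=\|x-y_1\|$ and $\tau=c_jd/100$.

(ii) Measure $G_a(y_1)$ within $\tau$, obtaining $f$. Put $x'=\frac12(x+y_1)-\gamma_jf$ and $a'=a+f/2$.

(iii) Measure $G_{a'}(x')$ within $\tau$. If the result has norm below $2\tau$, return $x'$. Otherwise return $R_j(a',x')$, entered with $s=\tau$. □

**Lemma 4.** The procedure $R_j(a,x)$ uses $O(2^j)$ sweeps and $O(2^jnb\sqrt\kappa)$ evaluations. Its output $y$ satisfies

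$$\langle G_a(y),x-y\rangle\ \ge\ \gamma_j\|G_a(y)\|^2+c_j\|x-y\|^2.\tag{5.1}$$

*Proof.* Write $g=G_a(y)$. For $j=0$, one has $\|\tilde g\|\ge4s/5$, and so

$$\|g-\tilde g\|\le s/5+\|\tilde g\|/4\le\|\tilde g\|/2.$$

Squaring gives $\langle g,x-y\rangle\ge\|g\|^2/16+3\|x-y\|^2$.

Assume (5.1) at level $j$, and consider $R_{j+1}$. Write $\gamma=\gamma_j$, $c=c_j$ and $g_1=G_a(y_1)$. By (5.1), $\gamma\|g_1\|\le d$. Therefore

$$s\le\|G_a(x)\|\le\|g_1\|+2d\le18d ,$$

and in particular $d>0$. Also $\gamma\tau\le d/10$, so $x'$ is within $1.6d$ of both $x$ and $y_1$. The stored estimate is an $18d$-estimate at $x$. Both measurements can thus be made from it by Lemma 3, with ratio $18d/\tau=1800\cdot8^j$. If the second call is made, then $\|G_{a'}(x')\|\ge\tau$, as required on entry.

Substituting the definition of $x'$ and expanding verifies the identity

$$\begin{aligned}\langle g,x-y\rangle-2\gamma\|g\|^2={}&2\big[\langle g-f/2,\,x'-y\rangle-\gamma\|g-f/2\|^2\big]\\&+\tfrac12\big[\langle f,x-y_1\rangle-\gamma\|f\|^2\big]+\langle g-f,\,y-y_1\rangle.\end{aligned}\tag{5.2}$$

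Put $d'=\|x'-y\|$, and note that $g-f/2=G_{a'}(y)$. If the second call is made, the first bracket is at least $cd'^2$. Otherwise $d'=0$ and $\|g-f/2\|\le3\tau$. In both cases the first bracket is at least $cd'^2-0.9\tau d$.

Since $\|f-g_1\|\le\tau$, the second bracket is at least

$$cd^2-\tau d-2\gamma\tau\|g_1\|-\gamma\tau^2\ \ge\ cd^2-3.1\tau d.$$

By monotonicity, the last term of (5.2) is at least $-\tau\|y-y_1\|\ge-\tau(1.6d+d')$. The right side of (5.2) is therefore at least

$$c\big(\tfrac12d^2+2d'^2\big)-\tau(5d+d')\ \ge\ c\,(0.4d^2+d'^2).$$

The Cauchy–Schwarz inequality gives $\|x-y\|^2\le(1.6d+d')^2\le7.4\,(0.4d^2+d'^2)$. This proves (5.1) at level $j+1$.

In units of $nb\sqrt\kappa$, the work $C_j$ satisfies $C_0=O(1)$ and $C_{j+1}\le2C_j+O(j+1)$. Since $\sum_j(j+1)2^{-j}$ converges, $C_j=O(2^j)$. Each call makes at most two sweeps of its own, so there are $O(2^j)$ sweeps. □

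*Proof of Theorem 3.* Suppose a profile $u$ with $|u-u_*|\le\rho$ is available, and let $x$ be its state component. Initially $u=0$ and $\rho=1$. By (2.1), $u$ is a $2\rho$-estimate at $x$. Since $T$ is an $\alpha$-contraction,

$$\langle G_0(z),z-x_*\rangle\ge(1-\alpha)\|z-x_*\|^2\qquad\text{for all }z\in X.\tag{5.3}$$

Measure $G_0(x)$ within $\tau=(1-\alpha)\rho/12$. If the result has norm below $2\tau$, then (5.3) gives $\|x-x_*\|\le\rho/4$, and we put $y=x$.

Otherwise $\|G_0(x)\|\ge\tau$. Take the least $j$ with $\gamma_j\ge4/(1-\alpha)$, and put $y=R_j(0,x)$ and $g=G_0(y)$. By (5.1) and (5.3),

$$(1-\alpha)\|y-x_*\|^2\le\langle g,x-x_*\rangle-\langle g,x-y\rangle\le\rho\|g\|-\gamma_j\|g\|^2\le\frac{\rho^2}{4\gamma_j}.$$

Again $\|y-x_*\|\le\rho/4$.

In either case $\|y-x\|\le2\rho$, so Lemma 3 turns $u$ into a $(\rho/4)$-estimate $u'$ at $y$. By (2.1), $|u'-u_*|\le\rho/2$. The error bound has been halved with $O(1/(1-\alpha))$ sweeps and $O(nb\sqrt\kappa/(1-\alpha))$ evaluations. Repeating this $\lceil\log_2(1/\varepsilon)\rceil$ times proves the theorem. □

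## 6. CONCLUSIONS

In the parameter range of Corollary 1, the gradient complexity of both many-player schemes of Li and Başar has been determined up to absolute constants. With nonexpansive responses, the worst-case work per player and per sweep is of order $n\sqrt\kappa$ under general dependence, and of order $\sqrt\kappa\log n$ under circular dependence. Centralization, randomization and access to cross gradients do not reduce these orders.

Some questions remain. The hard games have very large dimension, so the bounds do not settle the problem for strategy spaces of fixed dimension. The upper bound uses the Euclidean structure of the state space, and is not claimed to be sharp as $\alpha\to0$. It would also be of interest to determine the complexity for dependence graphs lying between the ring and the complete graph.
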